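# A Short Proof of the Fast Rates in Time-Varying Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying strongly monotone game, players who see only their own gradients try to follow a moving Nash equilibrium. Yan, Zhao and Zhou (2023) proved that their decentralized algorithm TV-SMOG has tracking error $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$, although it is given neither the monotonicity constant, the path length $P_T$, nor the gradient variance $W_T$. Their proof imports a dynamic regret theorem established by a long analysis of KKT conditions. Later simplifications of that theorem enlarge the domain and replace the comparator, or work with Gaussian distributions. We give a self-contained proof that does neither. Its core is the textbook analysis of projected gradient descent, started where the cumulative regret is lowest, together with a triangle inequality. The proof covers TV-SMOG itself, with explicit constants. It also shows that a one-layer algorithm attains the same rates with no dependence on the dimension.

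## 1. Introduction

Repeated games model agents who adjust their decisions in response to one another. When the game is strongly monotone (Rosen, 1965), its Nash equilibrium is unique, and independent gradient learners converge to it. When the game changes from round to round, the equilibrium moves, and the natural goal is to keep the cumulative squared distance to it small.

Duvocelle et al. (2023) bounded this tracking error by $\mathcal O(\sqrt T+T^{2/3}P_T^{1/3})$. The main result of Yan et al. (2023, Theorem 3) improves the bound to $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$, without smoothness and without prior knowledge of the monotonicity or the non-stationarity. The hard part is the term $T^{1/3}P_T^{2/3}$, which they obtain by citing Baby & Wang (2022).

That term now has shorter derivations. The simplest we know for strongly convex losses is due to Wang et al. (2026a). It moves the learner to a larger ball, corrects the gradients, constructs an unbiased random comparator with few switches, and applies a switching regret theorem.

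This paper proves the theorem of Yan et al. without any of those steps.

- *(i)* The key lemma is deterministic and works with the given comparator on the given domain.
- *(ii)* No regret bound is imported. The guarantees for gradient descent and for the expert weights are proved here.
- *(iii)* The result holds for the original algorithm under the original assumptions. It also holds for a one-layer algorithm, whose bound is dimension-free.

**Table 1.** Routes to the $T^{1/3}P_T^{2/3}$ rate on a general convex domain.

| Works | Devices required in the learner | Treatment of the moving comparator |
|---|---|---|
| Baby & Wang (2022), used by Yan et al. (2023) | Enclosing box, distance penalty, coordinate splitting | KKT analysis of an offline optimum |
| Wang et al. (2026a) | Enlarged ball, corrected gradients | Random sequence with controlled mean, variance and switches |
| Wang et al. (2026b) | Enlarged ball, corrected gradients | Interval comparators in the enlarged ball |
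| Li et al. (2026), for exp-concave losses | Gaussian experts, covariance flooring, grid of scales | Smoothing, square-root KL potential, restart recursion |
| **This paper** (Lemma 1) | None beyond aggregating gradient descent copies | Triangle inequality for the gradient descent potential |

**Techniques.** The usual analysis of gradient descent ends with a negative squared-distance term and then drops it. We keep this term. Adding the distance to the accumulated regret gives a potential whose square root is Lipschitz in the comparator, as long as the regret part is nonnegative. Starting at a minimum of the cumulative regret guarantees that sign.

The combination of a square-root potential with a lower bound on prefix regret appears in Li et al. (2026), for KL divergences between Gaussians. Our observation is that, for strongly convex losses, it applies directly to ordinary gradient descent, with no smoothing and no recursion. Appendix A credits the other ingredients.

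Section 2 fixes the setting, Section 3 states the results and explains the argument, and Section 4 concludes. Appendix B contains all proofs.

## 2. Problem Setup

The setting is that of Yan et al. (2023). Norms are Euclidean unless marked otherwise, $\Pi$ denotes Euclidean projection, and $\Lambda\triangleq1+\ln T$.

### 2.1. Games and Tracking Error

There are $N$ players and $T$ rounds. Player $i$ has a compact convex set $\mathcal X_i\subseteq\mathbb R^d$, and $\mathcal X\triangleq\prod_i\mathcal X_i$. In round $t$ the players choose $\mathbf x_t=(x_{t,1},\dots,x_{t,N})\in\mathcal X$. Player $i$ then observes only $v_{t,i}(\mathbf x_t)$, the gradient of her loss in her own decision. Write $v_t\triangleq(v_{t,1},\dots,v_{t,N})$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal X_i$ have diameter at most $D$, and $\|v_t\|,\|v_{t,i}\|\le G$ on $\mathcal X$.

**Assumption 2.** For some $\mu>0$, we have $\langle v_t(\mathbf x)-v_t(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ for all $t$ and all $\mathbf x,\mathbf y\in\mathcal X$.

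The equilibrium $\mathbf x_t^\star$ of round $t$ satisfies $\langle v_t(\mathbf x_t^\star),\mathbf x-\mathbf x_t^\star\rangle\ge0$ for all $\mathbf x\in\mathcal X$. Adding this to Assumption 2 gives

$$\langle v_t(\mathbf x),\mathbf x-\mathbf x_t^\star\rangle\ge\mu\|\mathbf x-\mathbf x_t^\star\|^2\qquad\text{for all }\mathbf x\in\mathcal X.\tag{2.1}$$

The quantity to be bounded is $\text{Dist-Err}\triangleq\sum_{t=1}^T\|\mathbf x_t-\mathbf x_t^\star\|^2$.

### 2.2. Measures of Non-Stationarity

The path length of a sequence $u=(u_1,\dots,u_T)$ is $P(u)\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|$. The two measures in the theorem are

$$P_T\triangleq P(\mathbf x^\star),\qquad W_T\triangleq\sum_{t=1}^T\delta_t,\qquad\text{where }\ \delta_t\triangleq\sup_{\mathbf x\in\mathcal X}\Big\|v_t(\mathbf x)-\frac1T\sum_{\tau=1}^Tv_\tau(\mathbf x)\Big\|.$$

If the coordinates of $u$ are split into groups $u^{(j)}$, for example by player, then

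$$\sum\nolimits_jP(u^{(j)})^2\le P(u)^2.\tag{2.2}$$

This is the triangle inequality for the sum over $t$ of the vectors $\big(\|u_t^{(j)}-u_{t-1}^{(j)}\|\big)_j$.

## 3. Fast Rates from the Gradient Descent Potential

Section 3.1 locates the difficulty and Section 3.2 resolves it. Section 3.3 handles the unknown $\mu$, and Section 3.4 states the main result. Every inequality below holds for each realized sequence of losses, so the losses may depend on the players' decisions.

### 3.1. Reviewing Existing Proofs

Cut the horizon into $K$ intervals $I$, on each of which the comparator travels a distance $P_I\le P(u)/K$. Against a fixed point, a standard learner has regret $\widetilde{\mathcal O}(1)$ on each interval. However, freezing the comparator costs $\mathcal O(|I|P_I)$, and optimizing $K$ then gives only $\widetilde{\mathcal O}(1+\sqrt{TP(u)})$. The fast rate would follow if the cost were $\mathcal O(|I|P_I^2)$.

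Wang et al. (2026a) remove the first-order cost by freezing the comparator at random points with the correct mean. These points may be infeasible, which is why they enlarge the domain. Some further information is indeed necessary: Wang et al. (2026b, Theorem 1) show that small regret against feasible fixed points on all intervals does not imply the fast rate. We take this information from the gradient descent iterates themselves.

### 3.2. Tracking a Moving Comparator with Gradient Descent

Let $\mathcal W$ be a closed convex set. Let $f_1,\dots,f_T$ be differentiable and $\lambda$-strongly convex, with $\|\nabla f_t\|\le\Gamma$ on $\mathcal W$. The copy of online gradient descent (OGD) *born at round $s$* starts at any $z_s^s\in\mathcal W$ and updates by

$$z_{t+1}^s=\Pi_{\mathcal W}\Big[z_t^s-\frac{\nabla f_t(z_t^s)}{\lambda(t-s+1)}\Big].\tag{3.1}$$

The key lemma says that keeping up with all these copies is enough. The numbers $\ell_t$ stand for the learner's losses.

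**Lemma 1.** *Let $A\ge0$ and $\ell_1,\dots,\ell_T\in\mathbb R$ satisfy*

$$\sum_{t=s}^r\big(\ell_t-f_t(z_t^s)\big)\le A\qquad\text{for all }1\le s\le r\le T.\tag{3.2}$$

*Put $L\triangleq A+\Gamma^2\Lambda/(2\lambda)$. Then, for every sequence $u$ in $\mathcal W$ and every integer $K\ge1$,*

$$\sum_{t=1}^T\big(\ell_t-f_t(u_t)\big)\le2LK+\frac{\lambda T P(u)^2}{K^2}.$$

The proof is in Appendix B.1.

**Remark 1.** Hypothesis (3.2) compares the learner with the OGD copies, which may do much better than every fixed point. The lemma is therefore consistent with the negative result of Wang et al. (2026b).

### 3.3. Adapting to Unknown Strong Monotonicity

Fix a player $i$, and abbreviate $x_t=x_{t,i}$ and $g_t=v_{t,i}(\mathbf x_t)$. We use the rates and surrogate losses of Yan et al. (2023). With $M\triangleq\lceil\frac12\log_2T\rceil+1\le T$, these are

$$\mathcal H\triangleq\Big\{\frac{2^{-m}}{3DG}:m=1,\dots,M\Big\},\qquad f_t^a(z)\triangleq a\langle g_t,z-x_t\rangle+a^2G^2\|z-x_t\|^2\quad(a\in\mathcal H).$$

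The loss $f_t^a$ has strong convexity $\lambda_a\triangleq2a^2G^2$, and its gradient on $\mathcal X_i$ has norm at most $\Gamma_a\triangleq aG+\lambda_aD$. Since $aGD\le1/6$, we have $\lambda_aD\le aG/3$.

The player keeps a finite set $\mathcal E$ of experts. Expert $e$ has a rate $a_e\in\mathcal H$ and a birth round $s_e$, and proposes $z_t^e\in\mathcal X_i$ in each round $t\ge s_e$. At least one expert is born at round $1$. The player submits the tilted average of van Erven & Koolen (2016):

$$x_t=\frac{\sum_{e:\,s_e\le t}a_ew_t^ez_t^e}{\sum_{e:\,s_e\le t}a_ew_t^e},\qquad w_t^e\triangleq\exp\Big(-\sum_{s_e\le\tau<t}f_\tau^{a_e}(z_\tau^e)\Big).\tag{3.3}$$

**Lemma 2.** *Under Assumption 1, rule (3.3) ensures $-\sum_{t=s_e}^rf_t^{a_e}(z_t^e)\le\ln|\mathcal E|$ for all $e\in\mathcal E$ and $s_e\le r\le T$.*

This fact is standard, and Appendix B.2 proves it. We consider two choices of experts.

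- **The one-layer algorithm.** There is one expert for each $(s,a)\in[T]\times\mathcal H$. It is the OGD copy (3.1) born at round $s$, run on $\mathcal X_i$ with the losses $f_t^a$ and $\lambda=\lambda_a$.
- **TV-SMOG** (Yan et al., 2023, Algorithm 1). There is one expert for each $a\in\mathcal H$, born at round $1$. It runs the algorithm of Baby & Wang (2022) on the losses $f_t^a$, as restated in Appendix B.3.

Both algorithms use only $T$, $D$, $G$, the player's own set and her own gradients. Lemmas 1 and 2 give them a common guarantee, proved in Appendix B.3.

**Proposition 1.** *Let $\kappa\triangleq5\Lambda$ for the one-layer algorithm and $\kappa\triangleq15d\Lambda$ for TV-SMOG. Under Assumption 1, for every $a\in\mathcal H$, every sequence $u$ in $\mathcal X_i$ and every integer $K\ge1$,*

$$-\sum_{t=1}^Tf_t^a(u_t)\le\kappa K+\frac{\lambda_aTP(u)^2}{K^2}.$$

### 3.4. Obtaining Both Rates from One Inequality

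We sum Proposition 1 over the players, with $a$ matched to $\mu$ in the analysis only. Comparing with the moving equilibrium gives the path-length bound. Comparing with the fixed equilibrium of a round that minimizes $\delta_t$ gives the variance bound.

**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, suppose that all players run TV-SMOG, or that all run the one-layer algorithm. With $\kappa$ as in Proposition 1, put $Q\triangleq N\kappa\max\{6DG/\mu,\ 4G^2/\mu^2\}$. Then*

$$\text{Dist-Err}\le\min\Big\{2Q+4Q^{2/3}T^{1/3}P_T^{2/3},\ \ 4Q+\frac{12D}{\mu}W_T\Big\}.$$

*In particular, $\text{Dist-Err}\le\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$, and neither algorithm uses $\mu$, $P_T$ or $W_T$.*

The proof is in Appendix B.4. For TV-SMOG, this statement contains Theorems 2 and 3 of Yan et al. (2023).

## 4. Conclusion and Future Directions

The fast tracking rates for non-smooth strongly monotone games follow from the one-step inequality of gradient descent, exponential weights, and the triangle inequality. The box, the distance penalty and the coordinate splitting in TV-SMOG do no harm, but the rates do not require them.

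Like TV-SMOG, the one-layer algorithm keeps a copy of OGD for every starting round. The reductions of Wang et al. (2026a;b) allow computationally cheaper learners and also cover other classes of losses. It would be useful to know whether an equally short proof works with logarithmically many copies.

## References

Baby, D. and Wang, Y.-X. Optimal dynamic regret in exp-concave online learning. In *COLT*, pp. 359–409, 2021.

Baby, D. and Wang, Y.-X. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *AISTATS*, pp. 1805–1845, 2022.

Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

Duvocelle, B., Mertikopoulos, P., Staudigl, M., and Vermeulen, D. Multi-agent online learning in time-varying games. *Mathematics of Operations Research*, 48(2):914–941, 2023.

Hazan, E. and Seshadhri, C. Adaptive algorithms for online decision problems. *Electronic Colloquium on Computational Complexity*, TR07-088, 2007.

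Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69(2–3):169–192, 2007.

Li, Y., Wu, W., Zhang, H., Wang, Q., Zhang, C., Zheng, C., Fang, C., Li, H., and Lin, Z. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., and Akhavan, A. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

Rosen, J. B. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33(3):520–534, 1965.

van Erven, T. and Koolen, W. M. MetaGrad: Multiple learning rates in online learning. In *NIPS*, pp. 3666–3674, 2016.

Wang, G., Lu, S., and Zhang, L. Adaptivity and optimality: A universal algorithm for online convex optimization. In *UAI*, pp. 659–668, 2019.

Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.

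Wang, Y.-H., Zhao, P., and Zhou, Z.-H. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.

Yan, Y.-H., Zhao, P., and Zhou, Z.-H. Fast rates in time-varying strongly monotone games. In *ICML*, PMLR 202, 2023.

Zhang, L., Wang, G., Tu, W.-W., and Zhou, Z.-H. Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions. arXiv:1906.10851, 2019.

Zhang, Y.-J., Zhao, P., and Sugiyama, M. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. In *ICML*, 2025.

## A. Related Work

### A.1. Dynamic Regret with Curved Losses

The rate $T^{1/3}P_T^{2/3}$ is due to Baby & Wang (2021; 2022). Their proofs already partition time into intervals of small variation and exploit negative regret terms. Zhang et al. (2025) avoided KKT conditions by using mixability and Gaussian comparators. The one-step OGD inequality that we use is from Hazan et al. (2007). Aggregating copies born at every round is the Follow-the-Leading-History (FLH) method of Hazan & Seshadhri (2007).

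**Comparison with (Wang et al., 2026a;b).** A complete proof of Theorem 1 through these reductions still needs an analysis of OGD, an aggregation argument, and the passage from regret to games. In addition, it needs a domain conversion, a construction of substitute comparators, and a second-order bound on the substitution error. We replace these three additional parts by a choice of starting round, a triangle inequality, and a partition by path length. The reductions also change the learner, whereas Lemma 1 applies to the one already inside TV-SMOG.

**Comparison with (Li et al., 2026).** This work is the closest in technique. It controls comparator movement through the square root of a KL potential, shifts the potential by prefix regret, and restarts the argument at negative prefixes. Its goal, efficient and dimension-optimal exp-concave learning, is harder than ours. It uses Gaussian experts, covariance flooring, Mahalanobis projections, a grid of smoothing scales, and a recursion over sparse histories. In Lemma 1, the age of an OGD copy takes the place of the smoothing scale, and a single minimum takes the place of the recursion.

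### A.2. Unknown Curvature and Games

Rule (3.3) and the proof of Lemma 2 follow van Erven & Koolen (2016), with the surrogate loss of Wang et al. (2019). Tilted averages over sleeping experts appear in Zhang et al. (2019) and Liu et al. (2025). The one-layer algorithm is a version of these with every starting round, and we claim no novelty for its design. The distance penalty in Appendix B.3 goes back to Cutkosky & Orabona (2018).

Two steps of Appendix B.4 follow Yan et al. (2023): absorbing the quadratic term by strong monotonicity, and passing through a fixed reference point for the variance bound. Their reference point is the equilibrium of the averaged game. Ours is one of the given equilibria, so no further existence statement is needed.

## B. Analysis for Section 3

### B.1. Proof of Lemma 1

*Proof.* Let $R_t\triangleq\sum_{\tau\le t}(\ell_\tau-f_\tau(u_\tau))$, with $R_0=0$. For an interval $I=[p,q]$, let $P_I\triangleq\sum_{t=p+1}^q\|u_t-u_{t-1}\|$. We first show that

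$$R_q-R_{p-1}\le2L+\lambda|I|P_I^2.\tag{B.1}$$

**Starting at the minimum.** Choose $s\in[p,q+1]$ so that $R_{s-1}$ is smallest. If $s=q+1$, the left side of (B.1) is nonpositive and we are done. Otherwise, renumber the rounds $s,\dots,q$ as $1,\dots,n$, and let $z_1,\dots,z_{n+1}$ be the iterates of the copy born at $s$. For $0\le k\le n$, define

$$B_k\triangleq A+\sum_{j=1}^k\big(f_j(z_j)-f_j(u_j)\big)+\sum_{j=k+1}^n\frac{\Gamma^2}{2\lambda j}.$$

Then $B_0\le L$. By (3.2) and the choice of $s$,

$$B_k\ge\sum_{j=1}^k\big(\ell_j-f_j(u_j)\big)\ge0,$$

and $B_n$ is at least the left side of (B.1).

**One step of OGD.** Strong convexity and the nonexpansiveness of the projection give

$$\begin{aligned}f_k(z_k)-f_k(u_k)&\le\langle\nabla f_k(z_k),z_k-u_k\rangle-\frac\lambda2\|z_k-u_k\|^2\\&\le\frac{\lambda(k-1)}2\|z_k-u_k\|^2-\frac{\lambda k}2\|z_{k+1}-u_k\|^2+\frac{\Gamma^2}{2\lambda k}.\end{aligned}$$

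This says exactly that $\Phi_k(u_k)\le\Phi_{k-1}(u_k)$, where

$$\Phi_k(x)\triangleq\sqrt{B_k+\frac{\lambda k}2\|z_{k+1}-x\|^2}.$$

**Moving the comparator.** Since $B_k\ge0$, the value $\Phi_k(x)$ is the Euclidean norm of the vector $\big(\sqrt{B_k},\sqrt{\lambda k/2}\,(z_{k+1}-x)\big)$. By the triangle inequality, $\Phi_k$ is $\sqrt{\lambda|I|/2}$-Lipschitz. With the convention $u_0=u_1$, we obtain

$$\Phi_k(u_k)\le\Phi_{k-1}(u_k)\le\Phi_{k-1}(u_{k-1})+\sqrt{\lambda|I|/2}\,\|u_k-u_{k-1}\|.$$

Summing over $k=1,\dots,n$ yields

$$\sqrt{B_n}\le\Phi_n(u_n)\le\sqrt L+\sqrt{\lambda|I|/2}\,P_I.$$

Squaring and using $(x+y)^2\le2x^2+2y^2$ proves (B.1).

**Summing over intervals.** Return to the original numbering. Cut $[0,P(u)]$ into $K$ consecutive pieces of equal length, and group the rounds $t$ by the piece containing $\sum_{\tau=2}^t\|u_\tau-u_{\tau-1}\|$. (If $P(u)=0$, use one group.) This partitions $[T]$ into at most $K$ intervals, each with $P_I\le P(u)/K$. Adding (B.1) over them proves the lemma. ∎

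### B.2. Proof of Lemma 2

*Proof.* Fix a round $t$. For each expert with $s_e\le t$, put $y_e\triangleq a_e\langle g_t,z_t^e-x_t\rangle$. Then $|y_e|\le1/6$ and $f_t^{a_e}(z_t^e)\ge y_e+y_e^2$. Since $\exp(-y-y^2)\le1-y$ for $|y|\le1/2$,

$$w_{t+1}^e\le w_t^e(1-y_e).$$

Rule (3.3) gives $\sum_{e:\,s_e\le t}w_t^ey_e=0$, and unborn experts keep weight $1$. Hence the total weight never increases from its initial value $|\mathcal E|$. In particular $w_{r+1}^e\le|\mathcal E|$, which is the claim. ∎

### B.3. Algorithm and Proof of Proposition 1

Fix $a\in\mathcal H$, and write $f_t,\lambda,\Gamma$ for $f_t^a,\lambda_a,\Gamma_a$.

*Proof for the one-layer algorithm.* Lemma 2 gives (3.2) with $\ell_t=0$ and $A=\ln(MT)\le2\Lambda$. Since $\Gamma\le4aG/3$, we have $\Gamma^2/(2\lambda)\le4/9$, and so $2L\le5\Lambda$. Now apply Lemma 1. ∎

The rest of this subsection concerns only TV-SMOG.

**The expert of TV-SMOG** (Yan et al., 2023, Algorithms 4–6). Let $J_1\times\dots\times J_d$ be the smallest axis-parallel box containing $\mathcal X_i$, and let $b\le D$ be its longest side. Put $C\triangleq b+2\Gamma/\lambda$ and $\varepsilon\triangleq1/(2C^2)$. In round $t$, the expert with rate $a$ holds a point $y_t$ in the box and acts as follows.

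1. It proposes a point $z_t^a\in\mathcal X_i$ nearest to $y_t$ in the $\ell_1$-norm.
2. It takes a subgradient $q_t$ at $y_t$ of $F_t(y)\triangleq f_t(y)+\Gamma\min_{x\in\mathcal X_i}\|y-x\|_1$.
3. It updates each coordinate $j$ by FLH on $J_j$, with the loss $h_t^{(j)}(z)\triangleq(z-y_t^{(j)}+q_t^{(j)}/\lambda)^2$.

With the index $j$ omitted, FLH outputs $y_t=\sum_{s\le t}p_t^sz_t^s$. Here $z_t^s$ is the copy (3.1) for the $2$-strongly convex losses $h_t$, and

$$p_s^s=\frac1s,\qquad p_{t+1}^s=\frac t{t+1}\cdot\frac{p_t^s\exp(-\varepsilon h_t(z_t^s))}{\sum_{s'\le t}p_t^{s'}\exp(-\varepsilon h_t(z_t^{s'}))}\quad(s\le t).$$

The parameters $\lambda$ and $\Gamma$ are those of Yan et al. (2023, Appendix C.3). Their pseudocode leaves the OGD step sizes and the initial top-level weights implicit. We take the step sizes of Baby & Wang (2022, Theorem 1) and uniform initial weights.

*Proof for TV-SMOG.* On the box, $\|\nabla f_t\|_\infty\le\Gamma$. Hence $f_t(z_t^a)\le F_t(y_t)$ and $\|q_t\|_\infty\le2\Gamma$. Also, $F_t$ is $\lambda$-strongly convex and equals $f_t$ on $\mathcal X_i$. Therefore

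$$\begin{aligned}f_t(z_t^a)-f_t(u_t)\le F_t(y_t)-F_t(u_t)&\le\langle q_t,y_t-u_t\rangle-\frac\lambda2\|y_t-u_t\|^2\\&=\frac\lambda2\sum_{j=1}^d\Big(h_t^{(j)}(y_t^{(j)})-h_t^{(j)}(u_t^{(j)})\Big).\end{aligned}\tag{B.2}$$

Fix a coordinate and omit its index. On its interval we have $|z-y_t+q_t/\lambda|\le C$. Thus $|h_t'|\le2C$ there, and $\exp(-\varepsilon h_t)$ is concave because $\varepsilon(h_t')^2\le2=h_t''$. By Jensen's inequality, the normalizing sum in the FLH update is at most $\exp(-\varepsilon h_t(y_t))$, so

$$(t+1)p_{t+1}^s\ge tp_t^s\exp\big(\varepsilon(h_t(y_t)-h_t(z_t^s))\big).$$

Multiply these inequalities for $t=s,\dots,r$, and use $sp_s^s=1$ and $(r+1)p_{r+1}^s\le r\le T$. This gives (3.2) for the losses $h_t$, with $\ell_t=h_t(y_t)$ and $A=2C^2\ln T$. Lemma 1 applies with strong convexity $2$, gradient bound $2C$ and $L\le3C^2\Lambda$. For each coordinate $j$ it yields

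$$\sum_{t=1}^T\Big(h_t^{(j)}(y_t^{(j)})-h_t^{(j)}(u_t^{(j)})\Big)\le6C^2\Lambda K+\frac{2TP(u^{(j)})^2}{K^2}.$$

Next, $\lambda C\le2aG+3\lambda D\le3aG$, so $\lambda C^2\le9/2$. Summing (B.2) over $t$ and using (2.2), we get

$$\sum_{t=1}^T\big(f_t(z_t^a)-f_t(u_t)\big)\le14d\Lambda K+\frac{\lambda TP(u)^2}{K^2}.$$

Finally, add the bound $-\sum_{t=1}^Tf_t(z_t^a)\le\ln M\le\Lambda$ from Lemma 2. ∎

### B.4. Proof of Theorem 1

*Proof.* The smallest rate in $\mathcal H$ is at most $1/(6DG\sqrt T)$. If it exceeds $\mu/(2G^2)$, then $\text{Dist-Err}\le TD^2\le G^2/(9\mu^2)\le Q$, and we are done.

Otherwise, let $a$ be the largest rate with $a\le\mu/(2G^2)$. Either $a=1/(6DG)$ or $a>\mu/(4G^2)$, so $N\kappa/a\le\mu Q$. Sum Proposition 1 over the players, divide by $a$, and use (2.2) and $aG^2\le\mu/2$. For every sequence $\mathbf u$ in $\mathcal X$ and every integer $K\ge1$, this gives

$$\sum_{t=1}^T\Big(\langle v_t(\mathbf x_t),\mathbf x_t-\mathbf u_t\rangle-\frac\mu2\|\mathbf x_t-\mathbf u_t\|^2\Big)\le\mu QK+\frac{\mu TP(\mathbf u)^2}{K^2}.\tag{B.3}$$

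**Path-length bound.** Take $\mathbf u_t=\mathbf x_t^\star$. By (2.1), the left side of (B.3) is at least $\frac\mu2\text{Dist-Err}$. With $\theta\triangleq(TP_T^2/Q)^{1/3}$ and $K=\lfloor\theta\rfloor+1$, we obtain

$$\text{Dist-Err}\le2QK+\frac{2Q\theta^3}{K^2}\le2Q+4Q\theta=2Q+4Q^{2/3}T^{1/3}P_T^{2/3}.$$

**Gradient-variance bound.** Choose a round $r$ that minimizes $\delta_r$. Then $\|v_t(\mathbf x)-v_r(\mathbf x)\|\le\delta_t+\delta_r\le2\delta_t$ for all $t$ and $\mathbf x\in\mathcal X$. Applying (2.1) in round $r$ gives

$$\mu\|\mathbf x-\mathbf x_r^\star\|^2\le\langle v_t(\mathbf x),\mathbf x-\mathbf x_r^\star\rangle+2D\delta_t.\tag{B.4}$$

Put $\mathbf x=\mathbf x_t$ in (B.4), sum over $t$, and use (B.3) with $\mathbf u_t\equiv\mathbf x_r^\star$ and $K=1$. The result is

$$\sum_{t=1}^T\|\mathbf x_t-\mathbf x_r^\star\|^2\le2Q+\frac{4DW_T}\mu.$$

Now put $\mathbf x=\mathbf x_t^\star$ in (B.4). The inner product is nonpositive by the equilibrium condition, so

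$$\sum_{t=1}^T\|\mathbf x_t^\star-\mathbf x_r^\star\|^2\le\frac{2DW_T}\mu.$$

Since $\|\mathbf x_t-\mathbf x_t^\star\|^2\le2\|\mathbf x_t-\mathbf x_r^\star\|^2+2\|\mathbf x_t^\star-\mathbf x_r^\star\|^2$, the last two bounds give $\text{Dist-Err}\le4Q+12DW_T/\mu$. ∎
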